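\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{remark}[propo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{1-Bit Matrix Completion on Expanders at Low Noise:\\ the Rank Enters the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a rank-$r$ matrix from 1-bit observations on a fixed bipartite graph with degree $d$ and second singular value $O(\sqrt d)$. The existing guarantee for this model deteriorates exponentially in the ratio $A$ of the entry bound to the noise level. We determine the true dependence. For fixed $r$, the minimax squared Hellinger error on the worst such graph is $\min\{A^{r-1}/d,\ d^{-1/r}\}$, up to a factor $d^{o(1)}\log^3(2A)$, and the rank-constrained maximum likelihood estimator attains it. Without noise, the minimax fraction of wrong signs is $d^{-1/r}$, up to powers of $\log d$. Random sampling gives $1/d$ in both problems, up to logarithms. Thus an optimal spectral gap does not replace randomness at low noise: the degree needed for sign error $\eps$ rises from about $\eps^{-1}$ to about $\eps^{-r}$. The upper bounds follow from a sharp mixing inequality for pairs of low-rank matrices, which we prove using hyperplane arrangements and convex geometry.
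\end{abstract}

\section{INTRODUCTION}
In 1-bit matrix completion \cite{DPBW}, an unknown low-rank matrix $M^*\in\R^{m\times n}$ is seen only through the signs
\begin{equation}\label{model}
Y_{ij}=\sgn(M^*_{ij}+\sigma Z_{ij}),\qquad (i,j)\in\Omega,
\end{equation}
where the $Z_{ij}$ are independent noise variables. Most of the theory takes $\Omega$ to be random \cite{DPBW,CZ,LKMS,NG}. When $\Omega$ is fixed, the usual substitute for randomness is a spectral gap in the bipartite graph with edge set $\Omega$ \cite{HSS,BJ,FNPPW}. The spectral gap is also used in practice to choose among sampling designs \cite{LKMH}.

Bhaskar and Javanmard \cite{BhJ} brought this assumption to the 1-bit problem. They analyzed maximum likelihood (ML) estimation under the constraints $\rank(M)\le r$ and $\|M\|_\infty\le\alpha$. Their bound grows exponentially with the signal-to-noise ratio $A=\alpha/\sigma$, so it says nothing when the observed signs are reliable. Such growth is unavoidable in estimating $M^*$ itself \cite{DPBW}. It is avoidable in estimating the probabilities of the unseen signs, which is what prediction requires. With $d$ random entries per row, the exact rank constraint gives error $O(\log(Ad)/d)$ for fixed $r$ (Remark~\ref{rem:random}). We ask how much of this survives when $\Omega$ is only known to have an optimal spectral gap.

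We show that the error on the worst such graph is, up to lower-order factors,
\begin{equation}\label{rate}
\rho(A,d)=\min\Big\{\frac{A^{r-1}}{d},\ d^{-1/r}\Big\}.
\end{equation}
The estimator of \cite{BhJ} achieves this rate on every graph and for every matrix in their model, with no incoherence or genericity assumption. There are graphs on which no estimator does better. So the dependence on $A$ is a polynomial of degree exactly $r-1$, until it reaches the noiseless rate $d^{-1/r}$ at $A=d^{1/r}$.

{\bf Notation}: We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\|\cdot\|_*$ for the nuclear norm. We set $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise. For $I\subseteq[m]$ and $J\subseteq[n]$, let $\mu(I)=|I|/m$ and $\nu(J)=|J|/n$. For $T\subseteq[m]\times[n]$, let $T_i=\{j:(i,j)\in T\}$. The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $r$ and on the constant $C_G$ below.

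\section{MODEL ASSUMPTIONS}
We use the model of \cite{BhJ}. Let $m\ge n$ and $r\ge2$. The noise is standard logistic (logit model) or standard normal (probit model), with distribution function $f$. For $\sigma>0$ we assume that $A=\alpha/\sigma\ge1$ and that $M^*$ belongs to
\[
\mathcal C=\{M\in\R^{m\times n}:\ \|M\|_\infty\le\alpha,\ \rank(M)\le r\}.
\]
The ML estimate minimizes $F(M)=-\sum_{(i,j)\in\Omega}\log f(Y_{ij}M_{ij}/\sigma)$ over $\mathcal C$. For $\sigma=0$ we put $A=\infty$ and drop the bound $\alpha$ from $\mathcal C$.

Let $G$ be the $0/1$ matrix with support $\Omega$. Every row of $G$ has $d\ge3$ ones, and:
\begin{itemize}
\item[{\bf (A1)}] the top left and right singular vectors of $G$ are constant, so that $\sigma_1(G)=|\Omega|/\sqrt{mn}\ge d$;
\item[{\bf (A2)}] $\sigma_2(G)\le C_G\sqrt d$.
\end{itemize}

As in \cite{DPBW}, the loss for $\sigma>0$ is the mean squared Hellinger distance
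\[
H(M,M')=\frac1{mn}\sum_{i,j}\ell\Big(\frac{M_{ij}}\sigma,\frac{M'_{ij}}\sigma\Big),\qquad
\ell(s,t)=\sum_{y=\pm1}\big(\sqrt{f(ys)}-\sqrt{f(yt)}\big)^2 .
\]
We write $H_\Omega$ for the same average taken over $\Omega$. For $\sigma=0$ the loss is $\err(M,M')$, the fraction of all entries at which $M$ and $M'$ differ in sign.

\section{PERFORMANCE BOUNDS}
\begin{thm}\label{thm:upper}
Let $G$ satisfy (A1) and (A2), and let $M^*\in\mathcal C$.

(a) Let $\sigma>0$. With probability at least $1-e^{-m}$, every $\widehat M\in\mathcal C$ with $F(\widehat M)\le F(M^*)$, and in particular every ML estimate, satisfies
\[
H(\widehat M,M^*)\le e^{C\sqrt{\log d}\,\log\log d}\,\log^3(2A)\ \rho(A,d).
\]

(b) Let $\sigma=0$. Every $\widehat M$ of rank at most $r$ that agrees with the observed signs satisfies
\[
\err(\widehat M,M^*)\le C(\log d)^C\,d^{-1/r}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $C_G$ be a sufficiently large universal constant, let $d\ge d_0(r)$, and let $1\le A\le\infty$. For infinitely many $n$ there is an $n\times n$ matrix $G$ satisfying (A1) and (A2) on which every estimator obeys
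\begin{align*}
\sup_{M^*\in\mathcal C}\E\,H(\widehat M,M^*)&\ge c\,\rho(A,d)/(\log d)^{r-1}&&\text{if }A<\infty,\\
\sup_{M^*\in\mathcal C}\E\,\err(\widehat M,M^*)&\ge c\,d^{-1/r}&&\text{if }A=\infty.
\end{align*}
\end{thm}

The proofs are in Secs.~\ref{sec:upper} and~\ref{sec:lower}. Together the theorems identify the exponent.

\begin{coro}
Fix $r\ge2$, $a\ge0$ and $C_G$ as in Theorem~\ref{thm:lower}, and let $A=d^a$. As $d\to\infty$, the supremum of the minimax risk over all graphs satisfying (A1) and (A2) is
\[
d^{-\max\{1-a(r-1),\ 1/r\}+o(1)} .
\]
\end{coro}

The main step toward Theorem~\ref{thm:upper} is a deterministic inequality, valid for any spectral gap.

\begin{thm}\label{thm:mix}
Let $\sigma>0$, let $G$ satisfy (A1), and suppose that $\sigma_2(G)/\sigma_1(G)\le\lambda$ with $0<\lambda\le1/2$. Put $L=\lceil2\log(1/\lambda)\rceil$. Then all $M,M'\in\mathcal C$ satisfy
\[
H(M,M')\le e^{C\sqrt L\log L}\log^2(2A)\Big(H_\Omega(M,M')+\min\{A^{r-1}\lambda^2,\lambda^{2/r}\}\Big).
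\]
\end{thm}

These results concern fixed $r$, and we do not determine the lower-order factors. Like the main theorem of \cite{BhJ}, they are statistical. We make no claim about the cost of computing $\widehat M$.

\subsection{Comparison with previous work}
For $m=n$ and the logit model, the bound of \cite{BhJ} on $\|\widehat M-M^*\|_F^2/(\sigma n)^2$ contains a term of order $e^{2A}r^3n^3/d^4$. The faster parameter rates later proved for random sampling \cite{LKMS,NG} also have constants exponential in $A$. The bounds in Theorem~\ref{thm:upper} have no exponential factor in $A$ and do not depend on $n$.

For Hellinger loss and random sampling, Davenport et al.\ \cite[Theorem 2]{DPBW} obtain $O(A\sqrt{r/d})$ in the logit model by convex programming. Taking $A=d^{1/r}$ in Theorem~\ref{thm:lower} shows that for $r\ge5$ no estimator has such a guarantee on all expanders. For noiseless random samples, the count of sign patterns in \cite{SAJ} gives error $O(r\log n/d)$ when $m=n$. In the guarantees for real-valued observations on expanders \cite{HSS,BJ,FNPPW}, the rank enters as a polynomial factor. Here it changes the power of $d$.

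That expanders sample semialgebraic relations well goes back to Fox et al.\ \cite{FGLNP}, and polynomial bounds follow from semialgebraic regularity \cite{FPS}. Lemma~\ref{lem:cont} is an argument of this type. Used alone, it treats a row of $M$ and a row of $M'$ as one point in twice the dimension, and it gives only $d^{-1/(2r-1)}$ for signs. Our main work is to show that two matrices with nearly the same predictions cost essentially no more than one. A different connection, between the spectral gap of a graph and the sign rank of its own adjacency matrix, appears in \cite{AMY}.

\section{EXPLICIT EXAMPLES}
The graphs in Theorem~\ref{thm:lower} come from a random construction. A slightly weaker obstruction already appears in the point--hyperplane incidence graph over a finite field.

\begin{propo}
Let $q$ be prime and $r\ge3$. Index the rows by $(x,a)$ and the columns by $(y,b)$ in $\{0,\dots,q-1\}^{r-2}\times\{0,\dots,q-1\}$. Put $t=\langle x,y\rangle+a+b$, and let $\Omega$ consist of the entries with $q\mid t$. Then $d=q^{r-2}$, (A1) holds, and $\sigma_2(G)=\sqrt d$. Moreover:

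(a) Two matrices of rank at most $r$ agree in sign on $\Omega$ and differ in sign on a fraction at least $1/(16q\sqrt r)$ of all entries.

(b) For $q=2$, a matrix of rank at most $(r+1)^{2\sqrt r+2}$ is positive on $\Omega$ and negative on at least a quarter of all entries.
\end{propo}
\begin{IEEEproof}
The Fourier transform in $a$ and $b$ splits $G$ into the $d\times d$ blocks $(e^{2\pi\mathrm{i}k\langle x,y\rangle/q})_{x,y}$, $0\le k<q$. The block with $k=0$ is all ones, and each other block is $\sqrt d$ times a unitary matrix.

At a uniform random entry, $t$ is a sum of $r$ independent variables in $[0,q^2]$. By Chebyshev's inequality, with probability at least $1/4$ we have both $q\nmid t$ and $|t-\E t|\le q^2\sqrt r$. Hence some interval $(kq,(k+1)q)$ has probability at least $1/(16q\sqrt r)$. The matrices $t-kq-\frac12$ and $t-(k+1)q+\frac12$ prove (a).

For (b), take the entrywise product of $(t-s)^2-\frac14$ over the odd integers $s$ with $|s-\E t|\le\sqrt r$. This is a polynomial in $t$ of degree at most $2\sqrt r+2$, which gives the rank bound. It is negative when $t$ is one of these $s$ and positive at all other integers. Now apply Chebyshev's inequality with $\mathrm{Var}(t)\le r/4$.
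\end{IEEEproof}

For $q=2$, part (a) shows that degree $2^{r-2}$ does not guarantee error $o(r^{-1/2})$. Part (b) shows that no degree polynomial in the rank guarantees error below $1/8$. It uses the interpolation idea behind the non-rigidity of the Hadamard matrix \cite{AW}.

\section{PROOF OF THEOREM \ref{thm:upper}}\label{sec:upper}
We will find, inside the set of entries where two matrices disagree, a large union of few rectangles. The spectral gap then forces $\Omega$ to meet this union. Throughout, $D=r-1$, and $\lambda$ and $L$ are as in Theorem~\ref{thm:mix}.

The signs of finitely many affine functions at finitely many points are unchanged if we lower the functions slightly and then perturb them. So, when only signs matter, we may assume that the zero sets are hyperplanes in general position that avoid the points. We use four known facts, in which $k\le2r$.
\begin{itemize}
\item[{\bf (F1)}] \emph{Cuttings} \cite{CF}. Given a finite family of affine functions on $\R^k$ and $0<\kappa\le1$, any finite point set can be split into at most $C\kappa^{-k}$ groups so that, on each group, all but a fraction $\kappa$ of the functions have constant sign.
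\item[{\bf (F2)}] \emph{Nets} \cite{HW}. Draw $N\ge3$ independent uniform samples from a finite family of hyperplanes in $\R^k$. With probability at least $0.9$, every open simplex missed by the sample is met by at most a fraction $C\log N/N$ of the family.
\item[{\bf (F3)}] \emph{Sum of squares} \cite{AMS}. In an arrangement of $N\ge3$ hyperplanes in $\R^k$, the sum over all cells of the squared number of vertices is at most $CN^k(\log N)^k$. (For $k\ge2$, \cite{AMS} has the power $\lfloor k/2\rfloor-1$ of the logarithm. The case $k=1$ is trivial.)
\item[{\bf (F4)}] \emph{Maximal volume}. A finite set of vectors spanning a space of dimension $k$ contains a basis in which all members of the set have coefficients in $[-1,1]$. This follows from Cramer's rule for a basis of maximal volume.
\end{itemize}
Applying (F4) to the columns, we can write any matrix of rank at most $r$ as
\begin{equation}\label{fact}
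M_{ij}=\langle x_i,v_j\rangle,\qquad x_i,v_j\in\R^r,\quad\|x_i\|_\infty\le\|M\|_\infty,\quad\|v_j\|_\infty\le1 .
\end{equation}
Primes denote the corresponding objects for $M'$.

\subsection{Two lemmas on sign patterns}
\begin{lemma}\label{lem:cont}
Let $M,M'$ have rank at most $r$. Let membership of $(i,j)$ in $T$ be determined by the signs of at most four fixed affine functions of $(M_{ij},M'_{ij})$. Let $I_1,\dots,I_K$ be disjoint sets of rows, let $J_1,\dots,J_K$ be sets of columns, and let $\beta>0$ and $0<\kappa\le1$. Suppose that $\nu(J_k)\le\beta$ and $\nu(T_i\cap J_k)\ge\kappa\beta$ for all $k$ and all $i\in I_k$. Then
\[
\kappa\beta\sum_k\mu(I_k)\le4\,\frac{|T\cap\Omega|}{|\Omega|}+C\kappa^{-2r}K\lambda^2 .
\]
\end{lemma}
\begin{IEEEproof}
Each column gives at most four affine functions of $(x_i,x_i')\in\R^{2r}$. By (F1), $I_k$ splits into at most $C\kappa^{-2r}$ groups such that, on each group, membership in $T$ is independent of the row for all but $\kappa|J_k|/2$ columns of $J_k$. So every group is the row set of a rectangle contained in $T$ whose column set has measure at least $\kappa\beta/2$.

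Let $X$ be the indicator matrix of the union of these rectangles, and let $p$ be its mean entry. Then $p\ge\frac12\kappa\beta\sum_k\mu(I_k)$. The rank of $X$ is at most $K'=C\kappa^{-2r}K$, so $\|X\|_*\le\sqrt{K'pmn}$. By (A1),
\[
p-\frac{\langle G,X\rangle}{|\Omega|}\le\frac{\sigma_2(G)\|X\|_*}{|\Omega|}\le\lambda\sqrt{K'p}\le\frac p2+\frac{K'\lambda^2}2 .
\]
The claim follows because $\langle G,X\rangle\le|T\cap\Omega|$.
\end{IEEEproof}

The next lemma groups pairs of points of $\R^D$ at essentially the cost of single points, provided that the two sign patterns nearly agree.

\begin{lemma}\label{lem:pair}
Let $I,W$ be finite sets. Let $z_i,z_i'\in\R^D$ for $i\in I$, and let $b_w,b_w'$ be affine functions for $w\in W$. Put $W_i=\{w:\sgn b_w(z_i)\ne\sgn b'_w(z_i')\}$. Suppose that $|W_i|\le|W|/(10N)$ for all $i$, where $N\ge3$ is an integer. Then at least half of $I$ can be split into at most $CN^D(\log N)^D$ groups $I_k$ with
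\[
\Big|\bigcup_{i\in I_k}W_i\Big|\le C|W|\frac{\log N}N .
\]
\end{lemma}
\begin{IEEEproof}
Sample $N$ indices from $W$, and call $i$ good if the sample misses $W_i$. Each $i$ is good with probability at least $0.9$. So, with probability at least $0.8$, at least half of $I$ is good. Fix a sample for which this holds and the conclusion of (F2) holds for both families of hyperplanes.

Form the two arrangements of sampled hyperplanes. To each, add $D+1$ generic hyperplanes bounding a simplex that contains all the points. A cell inside this simplex is determined by its sign vector $s$ on the sample. Let $n_s$ and $n'_s$ be the numbers of vertices of the cell in the two arrangements, with the value $0$ if the cell is absent. The cells are simple polytopes, so their barycentric subdivisions have $D!\,n_s$ and $D!\,n_s'$ simplices.

For a good $i$, the points $z_i$ and $z_i'$ have the same sign vector. Group the good indices by a pair of simplices containing $z_i$ and $z_i'$. There are at most $(D!)^2\sum_sn_sn_s'$ groups. By Cauchy--Schwarz and (F3), this is at most $CN^D(\log N)^D$.

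Fix a group. By (F2), for all but $C|W|\log N/N$ indices $w$, neither hyperplane meets the interior of its simplex. Each such $w$ lies in all the sets $W_i$ of the group or in none. At most $|W|/(10N)$ indices lie in all of them.
\end{IEEEproof}

\subsection{The mixing inequality}
We now prove Theorem~\ref{thm:mix}. Rescale so that $\sigma=1$. Put $\eps=H(M,M')$, $\Delta=M-M'$ and $\eta=e^{-\sqrt L}$. The letter $Q$ denotes any factor of the form $e^{C\sqrt L\log L}$. Since $\ell\le2$, we may assume that $\lambda$ is below a small constant depending on $r$. We may also assume that $\eps/\lambda^2$ exceeds a large constant.

\emph{Step 1: reduction to one set of entries.}
Let $g=\arcsin\sqrt f$. Then $\ell(s,t)=4\sin^2(\frac12(g(s)-g(t)))$, which is within constant factors of $(g(s)-g(t))^2$. The derivative $\dot g$ is positive and even, and
\begin{equation}\label{link}
\Big|\frac{\rm d}{{\rm d}t}\log\dot g(t)\Big|\le C(1+|t|),\qquad \dot g(t)\le C\dot g(s)e^{-(t-s)/2}\quad(0\le s\le t).
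\end{equation}
Indeed, $\dot g(t)=1/(4\cosh(t/2))$ in the logit model. In the probit model, the logarithmic derivative of $\dot g$ is $-t/2+O(1)$ for $t\ge0$.

Consider the following sets of entries, each with a weight $\omega$:
\begin{align*}
T^0&=\{M_{ij}>1,\ M'_{ij}<-1\},&\omega&=1,\\
T^{\theta,\delta}&=\{|M_{ij}|\le\theta,\ |\Delta_{ij}|\ge\delta\},&\omega&=\dot g(\theta)^2\delta^2 .
\end{align*}
Here $\theta\in[0,L]$ is a multiple of $1/L$ and $\delta\in[\lambda/2,1]$ is a power of $2$. Include also the sets with $M$ and $M'$ exchanged. There are $O(L^3)$ sets in all.

If $|s|\le|t|$, and either $|s|\le1$ or $st\ge0$, then \eqref{link} gives $\ell(s,t)\le C\dot g(s)^2\min\{1,(s-t)^2\}$. This is at most $C\lambda^2$ when $|s|>L$ or $|s-t|<\lambda$. Therefore
\begin{equation}\label{decomp}
\ell(M_{ij},M'_{ij})\le C\lambda^2+C\sum_{T\ni(i,j)}\omega(T).
\end{equation}
Conversely, $\ell\ge c$ on $T^0$. Integrating $\dot g$ over an interval of length $\delta/(2rL)$ next to $s$ gives
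\begin{equation}\label{low}
\ell(s,t)\ge c\,\dot g(\theta)^2\delta^2/L^2\qquad\text{if }|s|\le\theta+2/L\text{ and }|s-t|\ge\delta/(2r).
\end{equation}

Let $\eps_i$ be the mean loss in row $i$. The rows with $\eps_i\ge\eps/2$ carry at least half of the total loss. Classify them by the dyadic size of $\eps_i$ and by the set contributing most to the row average of \eqref{decomp}. We obtain a set $T$ of weight $\omega$, a number $\xi\in[\eps/4,2]$, and a row set $I$ with $\xi\mu(I)\ge c\eps/L^4$ such that
\begin{equation}\label{rows}
\eps_i\le2\xi,\qquad \omega\,\nu(T_i)\ge c\,\xi/L^3\qquad(i\in I).
\end{equation}
Note that $\xi\ge\lambda^2\ge e^{-L}$. By symmetry we may assume that $T$ is $T^0$ or some $T^{\theta,\delta}$.

\emph{Step 2: removing one dimension.}
Use \eqref{fact}. If $\|x_i\|_\infty<\eta$, replace $x_i$ by $0$. Otherwise multiply it by a factor in $[1,1+\eta]$ so that $\|x_i\|_\infty/\eta$ becomes a power of $1+\eta$. Each new vector lies on one of at most $C\eta^{-1}\log(2A/\eta)$ hyperplanes on which one coordinate is constant. Do the same for $x_i'$, and keep in $I$ only the rows that use the most common pair of hyperplanes. Then
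\begin{equation}\label{mass}
\xi\mu(I)\ge\frac{\eps}{Q\log^2(2A)} .
\end{equation}
Round the other $D$ coordinates to multiples of $\eta$. This gives points $z_i,z'_i\in[-2A,2A]^D$ of the grid $\Gamma=\eta\Z^D\cap[-3A,3A]^D$. It also gives affine functions $a_j,a'_j$ on $\R^D$, with gradients in $[-1,1]^D$, such that for $i\in I$,
\begin{equation}\label{round}
|a_j(z_i)-M_{ij}|\le\eta(|M_{ij}|+r),\qquad |a'_j(z'_i)-M'_{ij}|\le\eta(|M'_{ij}|+r).
\end{equation}
Observe that $|\Gamma|\le QA^D$.

In Steps 3--5 we construct disjoint groups $I_1,\dots,I_K\subseteq I$ and column sets $J_k$ with
\begin{equation}\label{goal}
\begin{gathered}
K\le Q\min\{A,1/\xi\}^D,\qquad\sum_k\mu(I_k)\ge\mu(I)/Q,\\
\nu(J_k)\le Q\xi/\omega,\qquad\nu(T_i\cap J_k)\ge\xi/(Q\omega)\quad(i\in I_k).
\end{gathered}
\end{equation}
This suffices. Indeed, $\omega\le C$, and the lower bounds on $\ell$ in Step 1 give $\omega|T\cap\Omega|/|\Omega|\le CL^2H_\Omega$. Lemma~\ref{lem:cont} and \eqref{mass} then yield
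\[
\eps\le Q\log^2(2A)\big(H_\Omega+\lambda^2\min\{A,1/\eps\}^D\big).
\]
If the first term in parentheses is the larger, the theorem follows. Otherwise both $\eps/A^{D}$ and $\eps^r$ are at most $Q\log^2(2A)\lambda^2$, and the theorem follows again.

\emph{Step 3: the case $T=T^{\theta,\delta}$.}
Call a column $j$ undecided on a group if the statement $|a_j(z_i)|\le\theta+1/L$ holds for some but not all rows $i$ of the group. Grouping by the value of $z_i$ gives at most $|\Gamma|$ groups with no undecided columns. Alternatively, (F1) gives at most $C\xi^{-D}$ groups, each with undecided columns of measure at most $\xi$. Take the partition with fewer groups.

In a group $I_k$, apply (F4) to the rows of $\Delta$ to get at most $2r$ basis rows. Let $J_k$ consist of the undecided columns and of all $j$ for which some basis row $i'$ has
\[
|M_{i'j}|\le\theta+2/L,\qquad|\Delta_{i'j}|\ge\delta/(2r).
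\]
By \eqref{low} and \eqref{rows}, $\nu(J_k)\le CL^2\xi/\omega$.

Let $i\in I_k$ and $j\in T_i$. Since $|\Delta_{ij}|\ge\delta$, some basis row satisfies the second inequality. If $j$ is not undecided, then \eqref{round} shows that every row of the group satisfies the first. Thus $T_i\subseteq J_k$, and \eqref{goal} holds.

\emph{Step 4: the case $T=T^0$, $A>1/\xi$.}
We first set up notation for this step and the next. Let $\clip$ denote truncation to $[-\frac12,\frac12]$. Define functions on $[n]$ by $\phi_z(j)=\clip a_j(z)$ and $\phi'_z(j)=\clip a'_j(z)$. By \eqref{round}, $\phi_{z_i}=\frac12$ and $\phi'_{z'_i}=-\frac12$ on $T_i$. Define a metric on functions by
\[
\dist(\phi,\psi)=\min\big\{t\ge0:\ \nu\{|\phi-\psi|>t\eta\}\le t\xi/\eta^2\big\}.
\]
We have $(\clip s-\clip t)^2\le C\ell(s,t)$, and the rounding in \eqref{round} changes clipped values by at most $(r+1)\eta$. So \eqref{rows} and Markov's inequality give a constant $C_1\ge1$ with
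\begin{equation}\label{close}
\dist(\phi_{z_i},\phi'_{z'_i})\le C_1\qquad(i\in I).
\end{equation}

We now refine groups recursively. Each group carries a column set $J$ that contains $T_i$ for all its rows $i$. We start from $(I,[n])$ and stop refining a group once $\nu(J)\le\xi/\eta^3$.

Let $\Theta$ be the set of midpoints of a division of $[-\frac12,\frac12]$ into $\lceil1/\eta\rceil$ equal intervals. For a group with $\nu(J)>\xi/\eta^3$, take $W=J\times\Theta$, $b_{(j,\tau)}=a_j-\tau$ and $b'_{(j,\tau)}=a'_j-\tau$. At entry $(i,j)$, the fraction of thresholds giving different signs is at most $|\phi_{z_i}(j)-\phi'_{z'_i}(j)|+\eta$. By \eqref{close}, $|W_i|\le(2C_1+1)\eta|W|$. Hence Lemma~\ref{lem:pair} applies with $N=\lfloor c/\eta\rfloor$.

Give each new group the set of columns $j$ for which $\{j\}\times\Theta$ lies in the union of its sets $W_i$. This set still contains $T_i$ for every row of the group. Its measure is at most $\gamma\nu(J)$, where $\gamma=C\log N/N$ lies in $[\eta,\sqrt\eta]$. One round keeps at least half of the rows and multiplies the number of groups by at most $\gamma^{-D}L^C$.

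The process ends within $h$ rounds, where $h\ge0$ is least with $\gamma^h\le\xi/\eta^3$. Since $\xi\ge e^{-L}$, we have $h=O(\sqrt L)$. Also $\gamma^h\ge\xi/2$. Thus $K\le Q\xi^{-D}$, and a fraction $2^{-h}\ge1/Q$ of the rows remains. This proves \eqref{goal}.

\emph{Step 5: the case $T=T^0$, $A\le1/\xi$.}
Put $\xi_0=\frac14\min_{i\in I}\nu(T_i)\ge c\xi/L^3$. Call two functions $\phi,\psi$ separated if $\nu\{|\phi-\psi|>\frac14\}>\xi_0$. For $\phi:[n]\to[-\frac12,\frac12]$, define two counts in the closed $\dist$-ball of radius $t$ about $\phi$:
\begin{itemize}
\item $S(\phi,t)$ is the largest size of a pairwise separated family in the ball, drawn entirely from $\{\phi_{z_i}\}_{i\in I}$ or entirely from $\{\phi'_{z'_i}\}_{i\in I}$;
\item $V(\phi,t)$ is the number of $z\in\Gamma$ with $\phi_z$ in the ball, plus the number with $\phi'_z$ in the ball.
\end{itemize}
The following lemma plays the role of (F3). It is in the spirit of square-root bounds for approximating convex bodies \cite{Dud,AFM}, and its proof uses Minty's parametrization of a monotone map \cite{Min}.

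\begin{lemma}\label{lem:sqrt}
If $1\le t\le1/(16\eta)$, then $S(\phi,t)^2\le C\eta^{-3D}\,V(\phi,3rt)$.
\end{lemma}
\begin{IEEEproof}
The two kinds of family are treated alike. Let $y_1,\dots,y_S$ be points among the $z_i$ whose functions are pairwise separated and within distance $t$ of $\phi$. Let $\chi(s)=\sgn(s)\max\{|s|-\frac1{16},0\}$, and define
\[
w_k=\frac1n\sum_j\chi\big(\phi_{y_k}(j)-\phi(j)\big)\nabla a_j .
\]
The nonzero terms occupy columns of measure at most $\xi/\eta^3$. Hence $\|w_k\|_2\le R:=\sqrt D\,\xi/\eta^3$. For $k\ne l$,
\[
\langle y_k-y_l,w_k-w_l\rangle=\frac1n\sum_j\big(a_j(y_k)-a_j(y_l)\big)\Big(\chi\big(\phi_{y_k}(j)-\phi(j)\big)-\chi\big(\phi_{y_l}(j)-\phi(j)\big)\Big)\ge\frac{\xi_0}{32}.
\]
Indeed, every term is nonnegative by monotonicity, and the terms with $|\phi_{y_k}(j)-\phi_{y_l}(j)|>\frac14$ are at least $\frac14\cdot\frac18$.

Let $\mathcal K=\mathrm{conv}\{y_k\}+[-\eta,\eta]^D$, and let $\mathcal B$ be the Euclidean unit ball. By John's theorem, $o+E\mathcal B\subseteq\mathcal K\subseteq o+DE\mathcal B$ for a point $o$ and a positive definite matrix $E$. Since $\mathcal K$ contains a ball of radius $\eta$, all eigenvalues of $E$ are at least $\eta/D$. The points
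\[
p_k=E^{-1/2}(y_k-o)+R^{-1}E^{1/2}w_k
\]
lie in $(D+1)E^{1/2}\mathcal B$. From $\|u+u'\|_2^2\ge4\langle u,u'\rangle$ we get $\|p_k-p_l\|_2^2\ge\xi_0/(8R)\ge\eta^4$. The open balls of radius $\eta^2/2$ about the $p_k$ are therefore disjoint, and they lie in $(D+2)E^{1/2}\mathcal B$. Comparing volumes gives
\[
S^2\le C\eta^{-4D}\det E\le C\eta^{-4D}\,\mathrm{vol}(\mathcal K).
\]

Every $y\in\mathrm{conv}\{y_k\}$ is a convex combination of at most $r$ of the $y_k$. For each $j$, the value $\phi_y(j)$ lies between the least and the greatest of their values. So $\dist(\phi_y,\phi)\le rt$. Round any point of $\mathcal K$ to the nearest point $z$ of $\eta\Z^D$. Then $z\in\Gamma$, and $\|z-y\|_\infty\le\frac32\eta$ for some such $y$. Hence $\dist(\phi_z,\phi)\le rt+\frac32D\le3rt$. It follows that $\mathrm{vol}(\mathcal K)\le\eta^DV(\phi,3rt)$.
\end{IEEEproof}

Let $k_0$ be the largest integer with $C_1(10r)^{k_0}\le1/(16\eta)$, so that $k_0\ge c\sqrt L$. Since $A\le1/\xi\le e^L$, we have $|\Gamma|^{1/k_0}\le Q$. The count $S(\phi_{z_i},t)$ lies between $1$ and $|\Gamma|$. So each $i\in I$ has a radius $t_i=C_1(10r)^k$, with $0\le k<k_0$, such that
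\[
S(\phi_{z_i},10rt_i)\le Q\,S(\phi_{z_i},t_i).
\]

Go through the rows in order of decreasing $t_i$. Assign row $i'$ to an earlier center $i$ if $\dist(\phi_{z_i},\phi_{z_{i'}})\le6rt_i$. If there is no such center, make $i'$ a center and assign it to itself. The balls of radius $3rt_i$ about the centers are disjoint. By Lemma~\ref{lem:sqrt},
\begin{equation}\label{count}
\sum_{\text{centers }i}S(\phi_{z_i},10rt_i)^2\le Q\sum_{\text{centers }i}V(\phi_{z_i},3rt_i)\le2Q|\Gamma| .
\end{equation}

Fix a center $i$. By \eqref{close}, both functions of every row assigned to it lie within distance $10rt_i$ of $\phi_{z_i}$. Choose a maximal separated family among their unprimed functions, and another among their primed functions. Each assigned row has representatives $\psi,\psi'$ in these families that are not separated from its own two functions. Group the rows by their center and their pair $(\psi,\psi')$. By \eqref{count}, there are at most $QA^D$ groups.

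Give such a group the column set $J=\{\psi\ge\frac14,\ \psi'\le-\frac14\}$. Since $\dist(\psi,\psi')\le20rt_i\le1/(8\eta)$, we have $\nu(J)\le\xi/\eta^3$. Every row $i'$ of the group has $\nu(T_{i'}\cap J)\ge4\xi_0-2\xi_0$. This proves \eqref{goal} in the last case, and with it Theorem~\ref{thm:mix}. $\hfill\blacksquare$

\subsection{The likelihood step}
The loss on the observed entries is controlled by a standard covering argument; see \cite{WS}.

\begin{lemma}\label{lem:ml}
With probability at least $1-e^{-m}$, every $\widehat M\in\mathcal C$ with $F(\widehat M)\le F(M^*)$ satisfies $H_\Omega(\widehat M,M^*)\le C\log(Ad)/d$.
\end{lemma}
\begin{IEEEproof}
Take $\sigma=1$. Rounding the factors in \eqref{fact} gives a set $\mathcal N$, with $\log|\mathcal N|\le Cm\log(Ad)$, that approximates each member of $\mathcal C$ entrywise within $1/(Ad)$. For $M\in\mathcal N$, independence gives
\begin{equation}\label{aff}
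\E\,e^{(F(M^*)-F(M))/2}=\prod_{(i,j)\in\Omega}\big(1-\tfrac12\ell(M_{ij},M^*_{ij})\big)\le e^{-md\,H_\Omega(M,M^*)/2}.
\end{equation}
By Markov's inequality and a union bound, with probability at least $1-e^{-m}$ all $M\in\mathcal N$ satisfy
\[
md\,H_\Omega(M,M^*)\le F(M)-F(M^*)+2\log|\mathcal N|+2m .
\]
Let $M\in\mathcal N$ approximate $\widehat M$. The function $\log f$ is $CA$-Lipschitz on $[-2A,2A]$, so $F(M)\le F(\widehat M)+Cm\le F(M^*)+Cm$. Finally, $H_\Omega(\widehat M,M^*)\le2H_\Omega(M,M^*)+C/d^2$.
\end{IEEEproof}

\begin{remark}\label{rem:random}
Suppose instead that each entry is revealed independently with probability $d/n$. Averaging also over $\Omega$ gives the bound in \eqref{aff} with $H$ in place of $H_\Omega$. The same proof then gives $H(\widehat M,M^*)\le C\log(Ad)/d$ with high probability.
\end{remark}

{\em Proof of Theorem \ref{thm:upper}:}
Take $\lambda=C_G/\sqrt d$. We may assume that $d$ is large. Part (a) follows from Theorem~\ref{thm:mix} and Lemma~\ref{lem:ml}, because $\rho(A,d)\ge1/d$.

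For (b), let $T$ be the set where the signs of $M=\widehat M$ and $M'=M^*$ differ, and let $\eps$ be its density. Then $T\cap\Omega=\emptyset$, and we may assume that $\eps\ge4\lambda^2$. A dyadic decomposition gives $\xi\ge\eps/4$ and a row set $I$ with $\xi\mu(I)\ge c\eps/L$, on which $\xi\le\nu(T_i)\le2\xi$.

Scale every nonzero $x_i$ and $x'_i$ in \eqref{fact} to have infinity-norm $1$. This changes no sign. Each of these vectors, zero or not, now lies on one of $2r+1$ fixed hyperplanes. After keeping a constant fraction of $I$, we may thus regard $x_i$ and $x_i'$ as points of $\R^D$ and the columns as affine functions.

If $\xi\le1/60$, apply Lemma~\ref{lem:pair} with $W=[n]$ and $N=\lfloor1/(20\xi)\rfloor$. Otherwise use a single group. In both cases at least half of $I$ is split into $K\le CL^D\xi^{-D}$ groups, and the sets $J_k=\bigcup_{i\in I_k}T_i$ have $\nu(J_k)\le CL\xi$. Lemma~\ref{lem:cont} with $\kappa=1/(CL)$ gives $\eps\le CL^C\lambda^2\eps^{-D}$. Hence $\eps^r\le CL^C\lambda^2$. $\hfill\blacksquare$

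\section{PROOF OF THEOREM \ref{thm:lower}}\label{sec:lower}
We build an expander that avoids all entries near the zero set of a rank-$r$ matrix. The missing edges are balanced by an oscillating change of edge density nearby. Write $\mathrm e(s)=e^{2\pi\mathrm{i}s}$. Let $q$ be an integer with $1\le q\le d^{1/r}$, to be chosen later, and put
\[
q_1=(2r+3)q,\qquad P=2^r(2r+3)q^2 .
\]

\begin{lemma}\label{lem:kernel}
There is a function $k:\Z_P\to[-1,1]$ with sum zero and with $k=1$ on $[-q,q]$ that has the following property. For every $\beta\in P^{-1}\Z$ with $0<|\beta|\le\frac12$,
\[
\Big|\frac1P\sum_{t}k(t)\mathrm e(\beta t)\Big|\cdot\big\|\big(\mathrm e(\beta\langle x,y\rangle)\big)_{x,y\in[q]^{r-2}}\big\|_2\le Cq^{r/2-2}.
\]
\end{lemma}
\begin{IEEEproof}
On $\Z$, convolve the indicator of $[-(r+1)q,q]$ with $r$ copies of the uniform distribution on $\{0,\dots,q-1\}$. The result $k_0$ takes values in $[0,1]$, equals $1$ on $[-q,q]$, and vanishes outside $[-(r+1)q,(r+1)q]$. Define the Prouhet--Thue--Morse signs $c_l=\pm1$ by $\prod_{j=0}^{r-1}(1-X^{2^j})=\sum_{0\le l<2^r}c_lX^l$, and put
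\[
k(t)=\sum_lc_l\,k_0(t-lq_1).
\]
The translates have disjoint supports modulo $P$. Since $c_0=1$ and $\sum_lc_l=0$, the first assertions follow.

Let $\zeta=q|\beta|$. In the Fourier transform of $k$, each factor $1-\mathrm e(2^jq_1\beta)$ has modulus at most $C\min\{1,\zeta\}$. Each uniform distribution contributes at most $\min\{1,1/\zeta\}$. Thus
\[
\Big|\sum_tk(t)\mathrm e(\beta t)\Big|\le Cq\min\{\zeta,1/\zeta\}^r .
\]
The large sieve \cite{MV} states that $\|(\mathrm e(s_jy))_{j,\,y\in[q]}\|_2^2\le q+1/\delta$ whenever the points $s_j$ are $\delta$-separated modulo $1$. Split $[q]$ into at most $1+2\zeta$ intervals of at most $\lfloor1/|\beta|\rfloor$ integers. On each, the points $\beta x$ are $|\beta|$-separated. Hence
\[
\big\|(\mathrm e(\beta xy))_{x,y\in[q]}\big\|_2^2\le(1+2\zeta)(q+q/\zeta)\le6q\max\{\zeta,1/\zeta\}.
\]
The matrix in the lemma is the $(r-2)$-th tensor power of this one. Multiplying the bounds and dividing by $P$ proves the claim.
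\end{IEEEproof}

\begin{lemma}\label{lem:graph}
For infinitely many $n$ there are an $n\times n$ matrix $G$ satisfying (A1) and (A2) with a universal $C_G$, and a block $I\times J$, with the following properties. The block carries numbers $t_{ij}=\langle x_i,y_j\rangle+a_i-b_j$, where $x_i,y_j\in\R^{r-2}$ and $|t_{ij}|\le Cq^2$. Every observed entry of the block has $|t_{ij}|>q$. At least $cn^2q^{r-1}/d$ entries of the block have $|t_{ij}|\le q/4$.
\end{lemma}
\begin{IEEEproof}
Let $h=\lfloor c_*\sqrt d\,q^{2-r/2}\rfloor$, where $c_*\le1$ is a small constant depending on $r$. For large $d$ we have $h\ge1$, because $\sqrt d\,q^{2-r/2}\ge\min\{\sqrt d,d^{2/r}\}$. Also $hq^{r-2}\le d$. Call $hq^{r-2}$ elements of $[d]$ active, and label them by vectors in $[q]^{r-2}$, using each vector $h$ times.

Index rows and columns by $[d]\times\{0,\dots,P-1\}$. Independently for each $(u,u')\in[d]^2$, draw a shift $s_{uu'}\in\Z_P$ as follows. If $u$ and $u'$ are both active, with labels $x$ and $y$, draw $\tau$ with probabilities $(1-k(\tau))/P$ and put $s_{uu'}=\tau-\langle x,y\rangle$. Otherwise let $s_{uu'}$ be uniform. Join row $(u,a)$ to column $(u',b)$ when $a-b\equiv s_{uu'}\pmod P$. This graph is simple and $d$-regular on both sides.

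The Fourier transform on $\Z_P$ splits $G$ into the $d\times d$ blocks $G_\beta=(\mathrm e(\beta s_{uu'}))_{u,u'}$. The block $G_0$ is all ones. For $\beta\ne0$, the mean of $G_\beta$ vanishes outside the active pairs, and on them it equals $-P^{-1}\sum_tk(t)\mathrm e(\beta t)\,\mathrm e(-\beta\langle x,y\rangle)$. By Lemma~\ref{lem:kernel} and the choice of $c_*$,
\[
\|\E G_\beta\|_2\le Chq^{r/2-2}\le\sqrt d .
\]
The entries of $G_\beta-\E G_\beta$ are independent, centered and of modulus at most $2$. So its norm is at most a universal multiple of $\sqrt d$, with probability at least $1-4e^{-d}$; apply \cite[Theorem 4.4.5]{Ver} to the real and imaginary parts. There are $P\le Cd$ blocks, so some outcome satisfies (A1) and (A2).

Let $I$ and $J$ be the rows and columns whose first coordinate is active, and put $t=\langle x,y\rangle+a-b$ on $I\times J$. On an observed entry, $t\equiv\tau\pmod P$. Since $k=1$ on $[-q,q]$, this forces $|t|>q$. For fixed $x,y$, each integer value of $t$ in $[-q/4,q/4]$ is taken by at least $P/2$ pairs $(a,b)$. The fraction of all entries that lie in the block and have $|t|\le q/4$ is therefore at least
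\[
\Big(\frac{hq^{r-2}}d\Big)^2\frac q{8P}\ge c\,\frac{q^{r-1}}d .
\]

This settles $n=dP$. Every $d$-regular bipartite graph has a $2$-lift whose new singular values are at most $2\sqrt{d-1}$ \cite{MSS}. Take such lifts repeatedly, giving both copies of a vertex the data of the original. All the stated properties are preserved.
\end{IEEEproof}

{\em Proof of Theorem \ref{thm:lower}:}
Put $B=4\log d$ and $q=\lfloor\min\{cA/B,\ d^{1/r}\}\rfloor$ with $c$ small. If $\sigma>0$, rescale so that $\sigma=1$.

Suppose first that $q\ge1$, and take the graph of Lemma~\ref{lem:graph}. For independent uniform signs $\epsilon_i$, let
\[
M^*_{ij}=B\Big(\frac{t_{ij}}q+\frac{\epsilon_i}2\Big)\quad\text{on }I\times J,\qquad M^*_{ij}=0\quad\text{elsewhere}.
\]
The term with $\epsilon_i$ can be absorbed into $a_i$, so $\rank(M^*)\le r$. Also $\|M^*\|_\infty\le CBq\le A$.

Only row $i$ of the data depends on $\epsilon_i$. At an observed entry of the block, $M^*_{ij}$ has the sign of $t_{ij}$ and magnitude at least $B/2$. Under either value of $\epsilon_i$, such an observation equals $\sgn t_{ij}$ except with probability at most $e^{-B/2}=d^{-2}$. So the laws of the data given $\epsilon_i=1$ and given $\epsilon_i=-1$ are at total variation distance at most $2/d$.

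At an entry with $|t_{ij}|\le q/4$, on the other hand, $\epsilon_iM^*_{ij}\ge B/4$. By the two-point testing bound, every estimator has expected loss at least $c$ at each such entry. This holds for the Hellinger loss when $\sigma>0$ and for the sign loss when $\sigma=0$. Averaging over entries gives Bayes risk at least $cq^{r-1}/d$, which implies both stated bounds.

If $q=0$, then $A\le C\log d$, and it suffices to prove risk at least $c/d$. Take any graph from Lemma~\ref{lem:graph}, and let $M^*_{ij}=c\,\epsilon_i/\sqrt d$ with $c$ small. By additivity of the Kullback--Leibler divergence and Pinsker's inequality, the two laws of the $d$ observations in row $i$ are at total variation distance at most $1/2$. The two candidate values of each entry are at loss at least $c/d$ from each other. The same testing bound finishes the proof. $\hfill\blacksquare$

\end{document}
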